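# A Short Proof of Type-I Error Control for the Private Generalized Covariance Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The private generalized covariance measure (GCM) of Kalemaj, Kasiviswanathan and Ramdas tests the hypothesis $X \perp\!\!\!\perp Y \mid Z$ under differential privacy. Their main theorem states that its statistic is asymptotically standard Gaussian, uniformly over null distributions on which two regressions are sufficiently accurate. We prove this theorem at full strength in about a page, using only textbook limit theorems. A single norm controls both the numerator and the denominator of the statistic, and the privacy noise cancels before any regression error is estimated. The same argument gives the asymptotic power of the test. It also shows that the original power theorem needs a correction, which we supply.

## 1 Introduction

A conditional independence (CI) test asks whether two variables remain related once a third is taken into account. Given i.i.d. samples of $(X,Y,Z)\in\mathbb R\times\mathbb R\times\mathbb R^d$, it tests

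$$H_0:\ X\perp\!\!\!\perp Y\mid Z .$$

The GCM of Shah and Peters [10] regresses $X$ and $Y$ on $Z$, multiplies the residuals, and studentizes the sum of the products. For sensitive data, Kalemaj, Kasiviswanathan and Ramdas [7] add Laplace noise to each product before studentizing. Their main theorem [7, Theorems 3.2 and A.1] says that Gaussian critical values remain uniformly asymptotically valid, although the noise does not shrink as the sample grows.

**Our Contributions.** We give a short, self-contained proof of that theorem (Theorem 3.2 below). The whole argument is in Appendix A.1, and it rests on two choices.

First, we compare the noisy residual products with the true residual products *plus the same noise*. The latter form an i.i.d. sample, and the difference between the two vectors contains no noise.

Second, we measure that difference in the norm

$$\|r\|^2=\frac1n\Big[\Big(\sum_i r_i\Big)^2+\sum_i r_i^2\Big].$$

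The numerator and the denominator of the statistic are both 1-Lipschitz in this norm. The usual estimates for the numerator hold for the whole squared norm at the cost of a factor of 2. The regression errors are therefore estimated only once.

| Part of the argument | Proof in [7], with what it imports from [10] | This proof |
|---|---|---|
| Regression error in the numerator | Three remainder terms | The same three terms, bounded in $\lVert\cdot\rVert$ |
| Regression error in the denominator | A separate analysis of the squared residual products | No further estimate |
| Interaction of residuals and noise | Four more sums and a bound on the largest noise variable | Does not arise |
| Uniformity | Uniform versions of three limit theorems | Textbook versions along a sequence |

The saving does not depend on bounded data or on the noise: the argument also recovers the non-private theorem of [10] (Appendix A.4).

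We also treat power (Theorem 3.3). The deterministic centering in [7, Theorem 3.3] is valid for local alternatives but can fail for fixed ones (Proposition 3.4). The rejection probability that it predicts is nevertheless asymptotically correct. We do not discuss the private conditional randomization test, a separate contribution of [7].

### 1.1 Related Work

**Private Conditional Independence Testing.** The only earlier proof of Theorem 3.2 that we know is the one in [7]. It takes five convergence statements from the proof of [10, Theorem 6], collected in [7, Claim A.2], and then handles the terms involving the noise. We use none of these statements.

**Non-private Conditional Independence Testing.** The three-term decomposition of the regression error comes from Shah and Peters [10]. So does its treatment in the numerator: Cauchy–Schwarz for one term, and conditioning with Markov's inequality for the other two. Our observation is that these same estimates also settle the denominator, with or without noise. The power theorems in [10, Theorem 8] and in Scheidegger et al. [9] center the statistic using its empirical denominator, as we do in Theorem 3.3.

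**Studentized Statistics with Estimated Scores.** In double machine learning, variance estimates are routinely shown to be consistent through the empirical $L^2$ distance between estimated and true scores [4, 5]. Ai and Niu [1] give a recent instance in CI testing. In those proofs this step is separate from the linearization of the numerator, whereas our norm merges the two. Proving uniformity along sequences of distributions is also standard [4, 8]. The effect behind Proposition 3.4 is known for the non-central $t$-statistic; see Bentkus et al. [2].

## 2 Preliminaries

This section fixes notation and recalls the two notions needed to state the results.

**Notation.** For $r\in\mathbb R^n$ with mean $\bar r$, put

$$N(r)=\frac1{\sqrt n}\sum_{i=1}^n r_i,\qquad S(r)=\Big(\frac1n\sum_{i=1}^n(r_i-\bar r)^2\Big)^{1/2}.$$

Products of vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. We write $\Rightarrow$ for convergence in distribution and $\to_p$ for convergence in probability. For a class $\mathcal P$ of distributions, $Q_n=o_{\mathcal P}(1)$ means that $\sup_{P\in\mathcal P}\Pr_P[|Q_n|>\delta]\to0$ for every $\delta>0$. Probabilities include the randomness of the algorithm.

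### 2.1 Background on Differential Privacy

An algorithm is $\varepsilon$-differentially private if replacing one datapoint changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. Suppose such a replacement moves a vector statistic by at most $\Delta$ in $\ell_1$. Then adding independent centered Laplace noise of scale $\kappa=\Delta/\varepsilon$ to each coordinate is $\varepsilon$-differentially private [6]. This noise has a symmetric density, variance $2\kappa^2$, and a finite fourth moment. Throughout, $\Delta,\varepsilon>0$ are constants.

### 2.2 Background on Hypothesis Testing

A statistic $Q_n$ *converges to $\mathcal N(0,1)$ uniformly over $\mathcal P$* if

$$\sup_{P\in\mathcal P}\ \sup_{t\in\mathbb R}\big|\Pr_P[Q_n\le t]-\Phi(t)\big|\longrightarrow0,\tag{1}$$

where $\Phi$ is the standard Gaussian distribution function. Let $q=\Phi^{-1}(1-\alpha/2)$. If (1) holds for a class of null distributions, then rejecting when $|Q_n|\ge q$ has asymptotic level $\alpha$ uniformly over that class.

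## 3 Private Generalized Covariance Measure

We now describe the test and state the results. The proofs are in Appendix A.

**GCM Test.** As in [7], known bounds $|X|\le a$ and $|Y|\le b$ are used to rescale the data. From now on $X$ and $Y$ denote the rescaled variables, so $|X|,|Y|\le1$. Write

$$f_P(z)=\mathbb E_P[X\mid Z=z],\qquad g_P(z)=\mathbb E_P[Y\mid Z=z],$$

and let $\chi=X-f_P(Z)$ and $\xi=Y-g_P(Z)$ be the true residuals.

The dataset $(\mathbf X,\mathbf Y,\mathbf Z)$ has i.i.d. rows $(x_i,y_i,z_i)\sim P$, $i\le n$, with true residuals $\chi_i,\xi_i$. A fitting procedure computes $\hat f$ from $(\mathbf X,\mathbf Z)$ and $\hat g$ from $(\mathbf Y,\mathbf Z)$, with no sample splitting. If the procedure uses independent random seeds, we include them in every conditioning below. The residual products are

$$R_i=(x_i-\hat f(z_i))(y_i-\hat g(z_i)),$$

and the GCM statistic is $N(R)/S(R)$.

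**Private GCM Test.** Let $W_1,\dots,W_n$ be i.i.d. centered Laplace variables of scale $\kappa$, independent of everything else. The statistic of [7] is

$$T^{(n)}=\frac{N(R+W)}{S(R+W)} .$$

For $n\ge2$ its denominator is almost surely positive, because $W$ has a density.

**Definition 3.1 (Good fit [7, 10]).** Let $F_i=f_P(z_i)-\hat f(z_i)$ and $G_i=g_P(z_i)-\hat g(z_i)$. Let $u_P(z)=\mathbb E_P[\chi^2\mid Z=z]$ and $v_P(z)=\mathbb E_P[\xi^2\mid Z=z]$. Set

$$A_f=\frac1n\sum_iF_i^2,\qquad B_f=\frac1n\sum_iF_i^2\,v_P(z_i),$$

$$A_g=\frac1n\sum_iG_i^2,\qquad B_g=\frac1n\sum_iG_i^2\,u_P(z_i).$$

The pair $\hat f,\hat g$ is a *good fit* for $\mathcal P$ if $nA_fA_g$, $B_f$ and $B_g$ are all $o_{\mathcal P}(1)$.

Rescaling by the constants $a,b$ does not affect these conditions. The definition in [7] also asks for a Lebesgue density and for a uniform bound on $\mathbb E|\chi\xi|^{2+\eta}$. We do not need the density, and the moment bound is automatic since $|\chi\xi|\le4$.

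**Type-I Error Control.** The following is the main theorem of [7].

**Theorem 3.2 (Type-I Error Control of Private GCM).** *Let $\mathcal P$ be a class of distributions satisfying $X\perp\!\!\!\perp Y\mid Z$, and let $\hat f,\hat g$ be a good fit for $\mathcal P$. Then $T^{(n)}$ converges to $\mathcal N(0,1)$ uniformly over $\mathcal P$.*

No lower bound on $\mathrm{Var}(\chi\xi)$ is assumed, and $\hat f,\hat g$ need not be bounded. The pointwise statement in [7, Theorem A.1] is the case $\mathcal P=\{P\}$.

**Power of the Private GCM.** For any $P$, null or not, define

$$\rho=\mathbb E_P[\chi\xi]=\mathbb E_P[\mathrm{cov}(X,Y\mid Z)],\qquad \sigma^2=\mathrm{Var}_P(\chi\xi)+2\kappa^2,\qquad \theta=\frac{\sqrt n\,\rho}{\sigma}.$$

In the original units, $\theta$ is the quantity $\sqrt n\rho_P/\sigma'_P$ of [7]. As in [7, Theorem A.3] and [10, Theorem 8], the power analysis assumes that the regressions are trained on separate data. Here $n$ counts the residual products.

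**Theorem 3.3 (Power of Private GCM).** *Let $\hat f,\hat g$ be trained on a sample independent of $(\mathbf X,\mathbf Y,\mathbf Z)$, and let them be a good fit for an arbitrary class $\mathcal P$.*

1. *$T^{(n)}-\sqrt n\rho/S(R+W)$ converges to $\mathcal N(0,1)$ uniformly over $\mathcal P$.*
2. *For each fixed $t\in\mathbb R$,*
$$\sup_{P\in\mathcal P}\big|\Pr_P[T^{(n)}\le t]-\Phi(t-\theta)\big|\to0,$$
*and likewise with $<$ in place of $\le$.*
3. *$T^{(n)}-\theta\Rightarrow\mathcal N(0,1)$ along every sequence $P_n\in\mathcal P$ for which $\theta$ stays bounded.*

**Discussion on Power.** By Item 2, the level-$\alpha$ test rejects with probability

$$\Phi(\theta-q)+\Phi(-\theta-q)+o(1),$$

uniformly over $\mathcal P$. Its power thus tends to 1 whenever $|\theta|\to\infty$, and in particular at each fixed $P$ with $\rho\ne0$.

Theorem 3.3 of [7] asserts the conclusion of Item 3 with no restriction on $\theta$. That statement is false.

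**Proposition 3.4.** *For every $\kappa>0$ there are an alternative $P$ and a fitting procedure that satisfy the hypotheses of [7, Theorem 3.3], such that $T^{(n)}-\theta\Rightarrow\mathcal N(0,\gamma^2)$ with $\gamma^2>1$.*

## 4 Concluding Remarks

The private GCM statistic is Student's statistic of an i.i.d. sample, perturbed by a vector that is small in one norm. The noise belongs to the sample, and the regression errors belong to the perturbation. For this reason the proof of Theorem 3.2 applies unchanged to any fixed centered noise law with a density and a finite fourth moment, including Gaussian noise. It would be interesting to find a similar shortcut for the high-dimensional GCM of [10].

## A Proofs of Section 3

Besides elementary inequalities, we use only the textbook facts recorded in Lemma A.1.

### A.1 Proof of Theorem 3.2

Fix an arbitrary sequence $P_n\in\mathcal P$, and draw the sample of size $n$ from $P_n$. It suffices to prove $T^{(n)}\Rightarrow\mathcal N(0,1)$. Indeed, Pólya's theorem then gives uniformity in $t$, and $P_n$ can be chosen to attain at least half the supremum in (1). By the good fit, $nA_fA_g$, $B_f$ and $B_g$ tend to $0$ in probability along $P_n$.

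For $r\in\mathbb R^n$, let

$$\|r\|^2=\frac1n\Big[\Big(\sum_ir_i\Big)^2+\sum_ir_i^2\Big].$$

Both $\|r\|$ and $S(r)$ are Euclidean lengths of linear images of $r$, so both satisfy the triangle inequality. Also $|N(r)|\le\|r\|$ and $S(r)\le\|r\|$. Hence

$$|N(r)-N(r')|\le\|r-r'\|,\qquad |S(r)-S(r')|\le\|r-r'\|.\tag{2}$$

**Step 1: The regression error is small in norm.** Since $R_i=(\chi_i+F_i)(\xi_i+G_i)$,

$$R-\chi\xi=FG+F\xi+G\chi .$$

Both $(\sum_iF_iG_i)^2$ and $\sum_iF_i^2G_i^2$ are at most $(\sum_iF_i^2)(\sum_iG_i^2)$. Therefore

$$\|FG\|^2\le2nA_fA_g\to_p0 .$$

Now condition on $(\mathbf X,\mathbf Z)$, which fixes $F$. The rows are independent and $X\perp\!\!\!\perp Y\mid Z$, so the $\xi_i$ are conditionally independent, with mean $0$ and variance $v_{P_n}(z_i)$. Thus $(\sum_iF_i\xi_i)^2$ and $\sum_iF_i^2\xi_i^2$ both have conditional expectation $nB_f$, and

$$\mathbb E\big[\|F\xi\|^2\mid\mathbf X,\mathbf Z\big]=2B_f .$$

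For $\delta>0$, the conditional Markov inequality gives

$$\Pr[\|F\xi\|>\delta]\le\mathbb E\min\{1,2B_f/\delta^2\}\to0,$$

because the minimum is bounded and tends to $0$ in probability. Conditioning on $(\mathbf Y,\mathbf Z)$ gives $\|G\chi\|\to_p0$ in the same way. By the triangle inequality,

$$\|R-\chi\xi\|\to_p0.\tag{3}$$

**Step 2: The i.i.d. sample.** Let $\zeta_i=(\chi_i\xi_i+W_i-\rho)/\sigma$. For each $n$ these variables are i.i.d., with mean $0$ and variance $1$. Since $|\chi_i\xi_i-\rho|\le8$ and $\sigma^2\ge2\kappa^2$, their fourth moments are at most a constant $K$ depending only on $\kappa$. The central limit theorem gives $N(\zeta)\Rightarrow\mathcal N(0,1)$.

The averages $\frac1n\sum_i\zeta_i^2$ and $\bar\zeta$ have means $1$ and $0$, and variances at most $K/n$ and $1/n$. By Chebyshev's inequality,

$$S(\zeta)^2=\frac1n\sum_i\zeta_i^2-\bar\zeta^{\,2}\to_p1 .$$

**Step 3: Comparison.** Let $V=(R+W-\rho\mathbf 1)/\sigma$. The noise cancels in $V-\zeta=(R-\chi\xi)/\sigma$. By (3) and $\sigma^2\ge2\kappa^2$, we get $\|V-\zeta\|\to_p0$. Then (2), Step 2 and Slutsky's lemma give

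$$N(V)\Rightarrow\mathcal N(0,1),\qquad S(V)\to_p1.\tag{4}$$

Under the null $\rho=0$, so $T^{(n)}=N(V)/S(V)\Rightarrow\mathcal N(0,1)$. ∎

### A.2 Proof of Theorem 3.3

Again fix an arbitrary sequence $P_n\in\mathcal P$. In the derivation of (4), the null hypothesis was used only for the two conditionings in Step 1. Condition instead on $\mathbf Z$ and the training sample, which fixes both $F$ and $G$. The $\xi_i$ are then independent and centered, with variances $v_{P_n}(z_i)$. The same holds for the $\chi_i$, with variances $u_{P_n}(z_i)$. So (3) and (4) remain true.

Write $H_n=N(V)$ and $s_n=S(V)=S(R+W)/\sigma$. Then

$$T^{(n)}=\frac{H_n+\theta}{s_n}.\tag{5}$$

**Item 1.** The statistic in question equals $H_n/s_n$, which converges to $\mathcal N(0,1)$ by (4). Uniformity follows as in Appendix A.1.

**Item 2.** By (5), $T^{(n)}\le t$ if and only if

$$H_n-t(s_n-1)\le t-\theta .$$

For fixed $t$, the left side converges to $\mathcal N(0,1)$. By Pólya's theorem, its distribution function converges to $\Phi$ uniformly, and so do the left limits of that function. Evaluate both at $t-\theta$. Since $P_n$ was arbitrary, the claim follows.

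**Item 3.** We have $T^{(n)}-\theta=H_n/s_n+\theta(1/s_n-1)$. The last term tends to $0$ in probability when $\theta$ is bounded. ∎

### A.3 Proof of Proposition 3.4

Take independent uniform variables $L$ on $\{-1,1\}$, $A$ on $[\frac12,1]$, $C$ on $[0,\frac12]$ and $Z$ on $[0,1]$. Set

$$X=LA,\qquad Y=LC/A .$$

Then $|X|,|Y|\le1$, the triple $(X,Y,Z)$ has a Lebesgue density, and $f_P=g_P=0$. Take $a=b=1$, and let the fitting procedure return the zero function. All four error terms vanish, so the fit is good. Moreover $\chi\xi=C$, so $\rho=\frac14$ and $P$ is an alternative.

Here $V=\zeta$, and $\zeta_1$ has a symmetric density that does not depend on $n$. Put $J_n=n^{-1/2}\sum_i(\zeta_i^2-1)$. Both $H_n$ and $J_n$ have bounded second moments, and

$$\sqrt n\,(s_n^2-1)=J_n-H_n^2/\sqrt n .$$

By (5) and $s_n\to_p1$,

$$T^{(n)}-\theta=\frac1{s_n}\Big(H_n-\frac\rho\sigma\cdot\frac{\sqrt n\,(s_n^2-1)}{s_n+1}\Big)=H_n-\frac{\rho}{2\sigma}J_n+o_P(1).$$

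The leading term is a normalized sum of the i.i.d. centered variables $\zeta_i-\frac{\rho}{2\sigma}(\zeta_i^2-1)$. Since $\mathbb E\zeta_1^3=0$, their variance is

$$\gamma^2=1+\frac{\rho^2}{4\sigma^2}\mathrm{Var}(\zeta_1^2)>1 .$$

The central limit theorem and Slutsky's lemma finish the proof. ∎

### A.4 Unbounded Data and the Non-private GCM

This subsection is not needed for the results above. Drop the bounds on $X$ and $Y$, keep $u_P$ and $v_P$ finite, and allow $\kappa=0$. Assume that $\inf_{P\in\mathcal P}\sigma>0$, which is automatic when $\kappa>0$. Assume also one of the following:

- $\sup_{P\in\mathcal P}\mathbb E_P|\chi\xi|^{2+\eta}<\infty$ for some $\eta>0$;
- $\mathcal P=\{P\}$ and $\mathbb E_P[\chi^2\xi^2]<\infty$.

In either case,

$$\omega(M):=\sup_n\mathbb E\big[\zeta_1^2\,;\,|\zeta_1|>M\big]\to0\quad\text{as }M\to\infty .$$

This implies Lindeberg's condition, so $N(\zeta)\Rightarrow\mathcal N(0,1)$. Splitting $\zeta_i^2$ according to whether $|\zeta_i|\le M$, the bounded part has variance at most $M^2$. Hence

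$$\mathbb E\Big|\frac1n\sum_i\zeta_i^2-1\Big|\le\frac M{\sqrt n}+2\omega(M),$$

and $S(\zeta)\to_p1$ follows by letting $n\to\infty$ and then $M\to\infty$.

This replaces Step 2. Step 1 is unchanged, and Step 3 uses the assumed lower bound on $\sigma$. If $\kappa=0$, the statistic may be defined arbitrarily on the event $S(R)=0$, whose probability tends to $0$. Thus Theorem 3.2 holds in this setting, and the case $\kappa=0$ is [10, Theorem 6].

### A.5 Auxiliary Lemmas

**Lemma A.1 (Classical limit theorems).**

1. *(Central limit theorem [3, Theorems 27.2 and 27.3].) For each $n$, let $\zeta_{n1},\dots,\zeta_{nn}$ be i.i.d. with mean $0$ and variance $1$. Suppose that $\mathbb E[\zeta_{n1}^2\,;\,|\zeta_{n1}|>\delta\sqrt n]\to0$ for all $\delta>0$ (Lindeberg's condition), as is the case when $\sup_n\mathbb E\zeta_{n1}^4<\infty$. Then $n^{-1/2}\sum_i\zeta_{ni}\Rightarrow\mathcal N(0,1)$.*
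2. *(Slutsky's lemma [11, Lemma 2.8].) If $Q_n\Rightarrow Q$, $e_n\to_p0$ and $s_n\to_p1$, then $(Q_n+e_n)/s_n\Rightarrow Q$.*
3. *(Pólya's theorem [11, Lemma 2.11].) If $Q_n\Rightarrow\mathcal N(0,1)$, then $\sup_t|\Pr[Q_n\le t]-\Phi(t)|\to0$.*
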